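# The worst case of dynamic slope scaling for the minimum toll booth problem

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many linear programs the dynamic slope scaling procedure solves when applied to the minimum toll booth problem. If untolled arcs keep their current slopes and the solver returns extreme points deterministically, the procedure stops on every network. With one origin-destination pair, $m$ arcs, and integer system optimal travel times that sum to $U$, it stops within $O(mU^2\log U)$ iterations. The exponent two is best possible: for each $\delta>0$, such networks with only $O(\log U)$ arcs can require $U^{2-\delta}$ iterations. It is also PSPACE-hard to tell whether the procedure returns an optimal solution or one with $m^{1-\delta}$ times as many booths. This remains true when the procedure is followed by first improvement local search, with each subproblem restarted from the initial slopes.

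**Keywords** Congestion pricing · Dynamic slope scaling · Worst-case analysis · PSPACE-completeness

## 1 Introduction

Tolls can steer travelers toward routes that minimize total delay, but every tolled road needs a collection facility. Hearn and Ramana [6] therefore introduced the minimum toll booth problem (MINTB), which seeks to induce the system optimal flow with as few tolled arcs as possible. The savings can be large. For example, marginal social cost pricing tolls all 76 arcs of the Sioux Falls network, whereas 32 suffice [1]. However, Basu et al. [2] show that MINTB is NP-hard to approximate within a factor smaller than 1.1377, even with one origin-destination (OD) pair and affine travel times.

Bai et al. [1] attack MINTB with the dynamic slope scaling procedure (DSSP) of Kim and Pardalos [7], followed by a first improvement local search (FILS). DSSP solves a sequence of linear programs, each weighting the tolls by the reciprocals of their previous values. In their experiments it is fast. On the Stockholm network, it finds a solution with 134 booths in about 93 s, compared with the 808 booths of marginal social cost pricing.

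Several works explain what such a procedure computes. Lawphongpanich [8] interprets DSSP through Lagrangian relaxation, and Nahapetyan and Pardalos [10] relate its solutions to a variational inequality. Lobo et al. [9] and Candès et al. [3] analyze closely related reweighting methods through a sum of logarithms. To our knowledge, none of these works determines how long DSSP can run.

This paper answers that question for networks with one OD-pair. When the system optimal travel times are integers with sum $U$, the number of iterations is $O(mU^2\log U)$, and it can reach $U^{2-\delta}$ with $O(\log U)$ arcs. In particular, it can be exponential in the number of arcs. Moreover, predicting the output of DSSP or FILS is PSPACE-hard, although the decision version of MINTB itself belongs to NP. The lower bounds use the initial slopes prescribed in [1].

The upper bound adapts the logarithmic potential of [3,9] to slopes that are remembered while a toll is zero. The lower bounds draw on symmetric threshold networks. Goles and Olivos [5] show that these can have exponentially long transients, and Orponen [11] uses such a transient as a clock for a polynomial space computation. We borrow this use of a clock. Results in the same spirit are known for the simplex method [4] and the $k$-means method [12,13]. What is new here is a simulation by the node potentials of a single OD-pair, together with a counter efficient enough to match the quadratic upper bound.

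Section 2 states the problem and the heuristics, and Sect. 3 proves the upper bound. Section 4 constructs the matching networks, Sect. 5 establishes PSPACE-hardness, and Sect. 6 concludes.

## 2 Problem formulation

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a network with $m$ arcs, possibly parallel, and travel time functions $s_a$. Let $\bar v$ be the system optimal flow and $t_a=s_a(\bar v_a)$. An arc is *used* if $\bar v_a>0$. Its marginal social cost toll, $\mu_a=s_a'(\bar v_a)\bar v_a$, is then assumed positive.

A toll vector $\beta\ge0$ is *valid* if $\bar v$ is a user equilibrium under the costs $s+\beta$. The valid tolls form a polyhedron $W$ [6], and MINTB asks for a point of $W$ with the fewest positive components. With one OD-pair, $\beta\geq 0$ is valid exactly when some node potentials $\pi$ satisfy

$$t_a+\beta_a\ge\pi_w-\pi_u\quad\forall\, a=(u,w)\in\mathcal A,\qquad\text{with equality on used arcs.}\tag{1}$$

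We study DSSP in the following form.

**Dynamic Slope Scaling Procedure**

**Step 0:** Set $c^1_a=1/\mu_a$ on used arcs and $c_a^1=1/(2\min\{\mu_e:e\text{ is used}\})$ on the others. Set $l=1$.

**Step 1:** Let $\beta^l$ minimize $\beta^Tc^l$ over $W$. If $l\ge2$ and $\|\beta^l-\beta^{l-1}\|<\epsilon$, return $\beta^l$.

**Step 2:** Set $c_a^{l+1}=1/\beta_a^l$ if $\beta_a^l>0$, and $c_a^{l+1}=c_a^l$ otherwise. Increase $l$ by one and go to Step 1.

Throughout, arithmetic is exact, $0<\epsilon\le1$, and the norm is any $\ell_p$ norm. The solver returns an extreme point of $W$, and it returns the same one if a linear program is repeated.

FILS begins with the output of DSSP. For each currently tolled arc $a$ in turn, it runs DSSP from Step 0 on the face $W\cap\{\beta_a=0\}$, if this face is nonempty. It moves to the first result with fewer booths and stops when there is none. Thus, FILS calls DSSP at most $m^2+1$ times.

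One detail of Step 2 requires comment. In [1], an arc whose toll drops to zero is said to receive its most recent slope, and Step 2 follows that description. Read literally, the displayed formula in [1] instead restores the slope under which the arc was last tolled. That variant can cycle. Consider demand 2 on two routes, one consisting of arcs with travel times $3v$ and $2v$, and the other of a single arc with travel time $4v+2$. Then $\bar v=(1,1,1)$, $c^1=(\frac13,\frac12,\frac14)$, and $W=\{\beta\ge0:\beta_1+\beta_2-\beta_3=1\}$. The variant alternates forever between $(1,0,0)$ and $(0,1,0)$.

## 3 An upper bound on the number of iterations

Let $\omega$ and $\Omega$ be the smallest and largest positive components among the extreme points of $W$, with $\omega=\Omega=1$ if there are none. Put $\Lambda=1+\ln(\Omega/\omega)$.

**Theorem 1** *The following hold for any positive initial slopes, on $W$ or on any nonempty face of $W$.*

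*(a) For $0<\eta\le1$, at most $m+4m\Lambda/\eta^2$ iterations $l\ge2$ satisfy $\max_a|c_a^l/c_a^{l+1}-1|\ge\eta$.*

*(b) DSSP stops after finitely many iterations.*

*(c) If there is one OD-pair and the $t_a$ are nonnegative integers with sum $U\ge1$, then DSSP stops within $m+3+4mU^2(1+\ln U)$ iterations.*

*Proof* Set $\phi_a^l=\Lambda$ if arc $a$ is untolled in all of $\beta^1,\dots,\beta^l$. Otherwise, $1/c_a^{l+1}$ is its latest positive toll, and we set

$$\phi_a^l=\mathbf 1[\beta_a^l>0]+\ln\frac1{\omega c_a^{l+1}}.$$

Then $\Phi^l=\sum_a\phi_a^l$ lies in $[0,m\Lambda]$.

Fix $l\ge2$. Let $O$ be the set of arcs tolled both in $\beta^l$ and in some earlier iterate. For $a\in O$, put $\rho_a=c_a^l\beta_a^l=c_a^l/c_a^{l+1}$. If $\beta^{l-1}$ has $k$ booths, the optimality of $\beta^l$ gives

$$\sum_{a\in O}\rho_a\le(\beta^l)^Tc^l\le(\beta^{l-1})^Tc^l=k.$$

The arcs tolled before iteration $l$ contribute $|O|-k+\sum_{a\in O}\ln\rho_a$ to $\Phi^l-\Phi^{l-1}$, and no other arc contributes a positive amount. Therefore,

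$$\Phi^{l-1}-\Phi^l\ge\sum_{a\in O}(\rho_a-1-\ln\rho_a).$$

Each summand is nonnegative, and it is at least $\eta^2/4$ when $|\rho_a-1|\ge\eta$. A slope outside $O$ changes only when its arc is tolled for the first time, which happens in at most $m$ iterations. This proves (a).

Each $\rho_a$ is a ratio of two numbers from a finite set. Hence, for some $\eta>0$, every $\rho_a\ne1$ satisfies $|\rho_a-1|\ge\eta$. The same count shows that $c^{l+1}\ne c^l$ in at most $m+4m\Lambda/\eta^2$ iterations $l\geq 2$. Once $c^{l+1}=c^l$, the next iterate repeats. This proves (b).

For (c), the system consisting of (1) and $\beta\ge0$ is totally unimodular. The pairs $(\pi,\beta)$ above an extreme point of $W$ form a face. A minimal face within it contains a basic solution whose components are signed sums of the $t_a$, each $t_a$ appearing at most once. Thus, the extreme points of $W$ have integer components no larger than $U$. We may therefore take $\eta=1/U$, and $\Lambda\le1+\ln U$. □

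For rational data, $\Lambda$ is polynomial in the input size. Consequently, stopping as soon as $\max_a|c^l_a/c^{l+1}_a-1|<\eta$ makes the number of iterations polynomial in the input size and $1/\eta$, for any number of OD-pairs.

## 4 A matching lower bound

Call an instance *elementary* if its network is acyclic, it has one OD-pair, its travel time functions are strictly increasing and affine with nonnegative rational coefficients, and all $t_a$ are integers. Below, we first show that DSSP on elementary instances simulates certain systems of binary switches. We then build a counter from these switches.

### 4.1 Networks with prescribed tolls

Consider an acyclic network with origin $o$, destination $d$, and an integer *constant* $C_a$ on each arc. Designate a collection of $o$–$d$ paths covering all nodes, and call the arcs outside these paths *guards*. Let $C_{\max}=\max_a|C_a|$. For $y\in R^{\mathcal N}$ with $y_o=0$, define

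$$g_a(y)=C_a+y_w-y_u,\qquad a=(u,w).$$

**Lemma 1** *Suppose that a rational $y^0$ satisfies $g_a(y^0)\le0$ on guards and $0<g_a(y^0)\le2C_{\max}$ on all other arcs. Then the network carries an elementary instance in which exactly the guards are unused, $\mu_a=g_a(y^0)$ on used arcs, $2C_{\max}\le t_a\le3|\mathcal N|C_{\max}$, and*

$$W=\{\beta\ge0:\text{for some }y,\ \beta_a=g_a(y)\text{ on used arcs and }\beta_a\ge g_a(y)\text{ on guards}\}.$$

*Proof* Let $P_u$ be $3C_{\max}$ times the rank of $u$ in a topological order, and put $t_a=P_w-P_u-C_a$. Let $\bar v$ send one unit along each designated path. Set $s_a(v)=t_a+v$ on guards and $s_a(v)=t_a+g_a(y^0)(v/\bar v_a-1)$ elsewhere. All coefficients are nonnegative.

With $\pi=P+y^0$, the marginal cost of $a=(u,w)$ at $\bar v$ equals $\pi_w-\pi_u$ on used arcs and is at least this on guards. By strict convexity, $\bar v$ is the unique system optimum. Substituting $\pi=P+y$ in (1) yields $W$. □

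### 4.2 Simulation of switching systems

A *switching system* consists of a finite set $I$ of switches, positive integer *amplitudes* $\Delta_i$, an integer vector $b$, and a symmetric integer matrix $J$ with positive diagonal such that

$$J_{ii}\ge4\sum_{j\ne i}|J_{ij}|\frac{\Delta_i}{\Delta_j}\qquad\forall\, i\in I.\tag{2}$$

It may also have an acyclic set of *precedences* $x_i\le x_j$ between switches of equal amplitude. Let $X$ be the set of states $x\in\{0,1\}^I$ that satisfy the precedences. The *field* at $x$ is $h(x)=b+Jx$. A *run* is a sequence $x^0,x^1,\dots$ in $X$ such that $x^{l+1}$ is the unique maximizer of $h(x^l)^Tx$ over $X$.

Put $H_i=|b_i|+\sum_j|J_{ij}|$, $H=\max_iH_i$, and $\Delta=\max_i\Delta_i$. For a positive integer $E$, a run has *precision* $E$ if $H_i\le EJ_{ii}$ for all $i$, and each $x^{l+1}$ remains the unique maximizer when every $h_i(x^l)$ is changed by at most $H_i/E$.

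**Lemma 2** *For every run of precision $E$, there is an elementary instance on which the linear program in iteration $l$ of DSSP has the unique solution $\beta(x^l)$. Here, $x\mapsto\beta(x)$ is an injective map from $X$ to integer vectors with a common support. The number of arcs is linear in the number of precedences and nonzero entries of $J$, and $\Delta\le t_a=O(|I|E^3\Delta^2\sqrt H)$.*

*Proof* Put $K=10E$, $\alpha_i=K\Delta_i$, $\alpha=K\Delta$, and $\Gamma=K\alpha\lceil\sqrt H\rceil$. Also define

$$R_i=J_{ii}-2\sum_{j\ne i}|J_{ij}|\frac{\alpha_i}{\alpha_j},\qquad\hat b_i=2b_i+\sum_jJ_{ij}.$$

Then $J_{ii}/2\le R_i\le J_{ii}$ and $|\hat b_i|\le2H_i$. With $\xi_i=2x_i-1$, we have $2h(x)=\hat b+J\xi$.

The nodes are $o$, $d$, and two nodes $i^+,i^-$ for each switch. The state $x$ is represented by the vector $y(x)$ with $y_o=y_d=0$ and $y_{i^\sigma}=\sigma\alpha_i\xi_i$ for $\sigma=\pm$. The arcs are of four types, and every path below consists of new arcs.

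1. The *pin* is a used arc $(o,d)$ with constant 0.
2. Each node $i^\sigma$ has guards $(o,i^\sigma)$ and $(i^\sigma,d)$ with constant $-\alpha_i$. Each precedence $x_i\le x_j$ has guards $(j^+,i^+)$ and $(i^-,j^-)$ with constant 0. Fix a topological order of the network built so far.
3. For each pair $i\ne j$ with $J_{ij}\ne0$ and each $\sigma$, a used three-arc path from $o$ to $d$ visits $i^\sigma$ and $j^{-\sigma\,\mathrm{sgn}J_{ij}}$ in topological order. Its *nominal constant* is $\Gamma\sqrt{\alpha_i\alpha_j/|J_{ij}|}$, and its three arcs receive the nearest integer.
4. Each node $i^\sigma$ lies on a used path $o\to i^\sigma\to d$ with constants $C_i+\sigma\theta_i$ and $C_i-\sigma\theta_i$. Here, $C_i$ is the integer nearest the nominal constant $\Gamma\alpha_i\sqrt{2/R_i}$, and $\theta_i$ is the integer nearest $\alpha_i\hat b_i/R_i$.

Let $Y$ be the set of $y$ with $y_o=y_d=0$ and $g_a(y)\le0$ on guards. Precedence constraints on the unit cube define an integral polytope. Hence, $Y$ is the product of two affine copies of $\mathrm{conv}X$, one for each sign.

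Every nominal constant is at least $K^2\alpha$, and $|\theta_i|\le4E\alpha+\frac12$. For $y\in Y$ and an arc of type 3 or 4, $g_a(y)$ therefore differs from the nominal constant by at most $K\alpha$, a relative error of at most $1/K$. In particular, these tolls exceed one. Thus, $Y$ parametrizes the valid tolls that vanish on the guards and the pin. Let $\beta(x)$ be the toll vector corresponding to $y(x)$.

Apply Lemma 1 with $y^0_d=\tau$ and $y^0_u=(1-\tau)y_u(x^0)$ at the other nodes, where $0<\tau<1/(4mC_{\max})$. The hypotheses hold, and the smallest $\mu_a$ is the pin's value $\tau$. The guards and the pin thus start with slopes of at least $1/(2\tau)$, and they keep them while untolled.

Extreme points of $W$ are integral, as shown in the proof of Theorem 1. An extreme point that tolls a guard or the pin therefore costs at least $1/(2\tau)$. All other slopes are always at most one, so each point of $Y$ costs at most $2mC_{\max}<1/(2\tau)$. The optimal face is bounded because the slopes are positive. It follows by induction that all optimal solutions in every iteration lie in $Y$.

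On $Y$, Step 1 maximizes $\sum_uf_uy_u$. Here, the *force* $f_u$ is the total slope of the used arcs leaving $u$ minus that of the used arcs entering $u$. Suppose that the slopes of types 3 and 4 are the reciprocals of the tolls $\beta(x)$. A path of type 3 through $u=i^\sigma$ and a second node $u'$, and the path of type 4 through $u$, contribute respectively

$$\frac{2y_u-y_{u'}}{\beta_{\rm in}\beta_{\rm out}}\qquad\text{and}\qquad\frac{2(y_u+\sigma\theta_i)}{\beta_{\rm in}\beta_{\rm out}}\tag{3}$$

to $f_u$, where $\beta_{\rm in}$ and $\beta_{\rm out}$ are the path's two tolls at $u$.

Replace each denominator by the square of the nominal constant, and ignore the rounding of $\theta_i$. Then $\sigma\Gamma^2\alpha_if_u$ becomes

$$\sum_{j\ne i}\Big(2|J_{ij}|\frac{\alpha_i}{\alpha_j}\xi_i+J_{ij}\xi_j\Big)+R_i\xi_i+\hat b_i=2h_i(x).$$

The absolute values of these terms sum to at most $3H_i$. The true denominators change each term by a relative amount of at most $3/K$, and rounding $\theta_i$ adds an error of at most $H_i/K$. Consequently,

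$$\Big|\tfrac12\sigma\Gamma^2\alpha_if_{i^\sigma}-h_i(x)\Big|\le\frac{H_i}{2E}.\tag{4}$$

For $x=x^l$, the unique optimum in each copy of $\mathrm{conv}X$ is therefore $x^{l+1}$.

In the first iteration, the slopes of types 3 and 4 differ from the reciprocals of $\beta(x^0)$ by at most $(2\alpha+1)\tau$. Because (4) uses only half of the allowed error, a sufficiently small $\tau$ gives $\beta^1=\beta(x^1)$. Polynomially many bits suffice for $\tau$. Finally, $\alpha\le C_{\max}=O(\Gamma\alpha)=O(E^3\Delta^2\sqrt H)$, and Lemma 1 bounds the $t_a$. □

### 4.3 A counter with a large base

The travel times in Lemma 2 grow with the square of the amplitudes but only with the square root of the fields. To reach the exponent two, each level of the counter below multiplies the length of the run by $B$, the fields by $O(B)$, and the amplitudes by a constant independent of $B$. Precedences make this possible. They let $B$ switches operate one other switch without adding to the sum in (2).

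Fix integers $B,L\ge2$. Level $\lambda=1,\dots,L$ has a *driver* $z_\lambda$, *steps* $p_{\lambda,1},\dots,p_{\lambda,3B+1}$, and *relays* $r_{\lambda,1},\dots,r_{\lambda,B}$. Their amplitudes are $100^{2\lambda}$, $100^{2\lambda-1}$, and $100^{2\lambda-2}$, respectively. The precedences are $r_{\lambda,k}\le z_{\lambda-1}$ for $\lambda\ge2$.

We use the same symbol for a switch and its value. Write $e_\lambda=p_{\lambda,3B+1}$, $e_0=1$, and $\gamma_\lambda=(10^7B)^{\lambda+1}$. Suppressing the level index and setting $p_0=1$ and $p_{3B+2}=0$, the fields at level $\lambda$ are

$$\begin{aligned}
h_{r_k}/\gamma_\lambda&=-4+r_k+8(p_{3k-2}-p_{3k}),\\
h_z/\gamma_\lambda&=\pm9\cdot10^6B+8\cdot10^6B\,z+5000\textstyle\sum_{j=1}^{3B+1}p_j,\\
h_{p_j}/\gamma_\lambda&=5000(z-1)+4000p_j+10(p_{j-1}+p_{j+1}-1)+\kappa_j.
\end{aligned}$$

The sign in the second line is plus for $\lambda=L$ and minus otherwise. For $k=1,\dots,B$,

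$$\kappa_{3k-2}=1+8r_k,\qquad\kappa_{3k-1}=1,\qquad\kappa_{3k}=8(1-r_k)+\frac{2e_{\lambda-1}-1}{10^7B^2}.$$

Lastly, $\kappa_{3B+1}=1+\frac2B\sum_kp_{\lambda+1,3k}$, where the sum is omitted for $\lambda=L$.

These formulas define an integer $b$ and a symmetric integer $J$. In particular, the entry joining $p_{\lambda,3k}$ and $e_{\lambda-1}$ is $2\gamma_{\lambda-1}/B$ in both directions. In units of $\gamma_\lambda$, the right side of (2) is $0.64\le1$ for a relay and $2\cdot10^6(3B+1)\le8\cdot10^6B$ for a driver. For a step, it is at most $4(50+20+800+1)<4000$. Hence, (2) holds.

Let $x^0$ have only $z_L$ on. Define $T_0=0$ and $T_\lambda=1+B(T_{\lambda-1}+3)$.

**Lemma 3** *The state $x^0$ starts a run of precision $4\cdot10^{14}B^3$ in which $e_L$ first turns on at time $T_L\ge B^L$. During the run, the relays $r_{1,1},\dots,r_{1,B}$ turn on one at a time and in this order, and they do so exactly $B^{L-1}$ times.*

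*Proof* Call a state *regular* if, at each level, the steps that are on are $p_1,\dots,p_n$ for some *position* $n\ge0$, and $r_k=1$ whenever $n=3k-1$. Consider the fields at a regular state, in units of $\gamma_\lambda$, and note that $-1\le\kappa_j\le9$.

If $z=0$, all steps have fields below $-1$. If $z=1$, the field of $p_j$ exceeds 1 for $j\le n$, equals $\kappa_j$ for $j=n+1$, and is at most $-1$ for $j\ge n+2$. Moreover, $\kappa_{n+1}\ge1$ unless $n=3k-1$, in which case it equals $(2e_{\lambda-1}-1)/(10^7B^2)$.

Relay $r_k$ has a field of at least 4 if $n\in\{3k-2,3k-1\}$, and of at most $-3$ otherwise. In the same units, the field of $z_{\lambda-1}$ lies in $[-0.9,-0.09]$. The field of $z_L$ is at least $\gamma_L$. Thus, the next state is unique and obeys the following rules.

(R1) If $z_\lambda=0$, the position becomes 0. Otherwise it advances by one, except that it waits at $3B+1$, and it waits at $3k-1$ while $e_{\lambda-1}=0$.

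(R2) Relay $r_{\lambda,k}$ is on in the next state exactly when the current position is $3k-2$ or $3k-1$. In that state, $z_{\lambda-1}$ is on exactly when a relay of level $\lambda$ is on. The driver $z_L$ stays on.

These rules preserve regularity. They are unaffected if the fields of each level $\lambda$ change by at most $\gamma_\lambda/(2\cdot10^7B^2)$. Since $\gamma_\lambda\le J_{ii}\le H_i\le2\cdot10^7B\gamma_\lambda$ at that level, the stated precision follows.

Call a level *idle* if its driver and relays are off and its position is 0 or $3B+1$. A *sweep* of level $\lambda$ starts when its driver is on, its position is 0, its relays are off, and all lower levels are idle. We claim that, if the driver stays on, the position reaches $3B+1$ after exactly $T_\lambda$ transitions, with the relays off and the lower levels idle. By the rules, they then remain so while the position is 0 or $3B+1$.

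The claim is clear for $\lambda=1$. For $\lambda\ge2$, one transition leads to position 1. Suppose that the position is $3k-2$, the relays are off, and the lower levels are idle. The next transition leads to position $3k-1$, turns on $r_k$ and $z_{\lambda-1}$, and starts a sweep of level $\lambda-1$. Level $\lambda$ waits during the $T_{\lambda-1}$ transitions of that sweep. Two further transitions lead to position $3k+1$, with the relays off and the lower levels idle. Summing over $k$ proves the claim.

Finally, $x^0$ starts the only sweep of level $L$, and each sweep of a level above the first contains $B$ sweeps of the level below. □

**Theorem 2** *For every $\delta\in(0,1)$, there is an infinite family of elementary instances with $m=O(\log U)$, where $U=\sum_at_a$, on which DSSP performs at least $U^{2-\delta}$ iterations. In particular, it performs $2^{\Omega(m)}$ iterations. Every linear program encountered has a unique solution. The implied constants depend only on $\delta$.*

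*Proof* Fix $B\ge10^{48/\delta}$ and apply Lemma 2 to the counter. The states $x^0,\dots,x^{T_L}$ are distinct, because each determines the next and $e_L$ is on only in the last. Distinct integer toll vectors fail the stopping test, so DSSP performs at least $B^L$ iterations.

For fixed $B$, we have $m=O(L)$, $E=O(1)$, $\Delta=10^{4L}$, and $H=O((10^7B)^L)$. Hence,

$$10^{4L}\le U=O\big(L^2(10^{11.5}\sqrt B)^L\big).$$

For large $L$, it follows that $U\le(10^{12}\sqrt B)^L$, and so $U^{2-\delta}\le(10^{24}B^{1-\delta/2})^L\le B^L$. □

No toll drops to zero in these runs. Theorem 2 therefore holds under both readings of the slope update in Sect. 2, and it applies to FILS through its first call. Furthermore, each iteration $2\le l\le T_L$ changes some slope by a relative amount of at least $1/U$, while $m\Lambda=O(\log^2U)$. Thus, the exponent of $1/\eta$ in Theorem 1(a) is also best possible.

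## 5 Computational complexity of the heuristic solution

The set of booths stays fixed during the runs in Sect. 4, so one might hope to skip ahead to the final answer. The next theorem shows that this cannot be done in polynomial time unless P = PSPACE, even if only a rough estimate of the final number of booths is wanted.

**Theorem 3** *Fix $\delta\in(0,1)$. For elementary instances, it is PSPACE-hard to distinguish between the following cases.*

*(i) DSSP and FILS both return an optimal solution, and it has at most $m^\delta$ booths.*

*(ii) DSSP and FILS both return at least $m^{1-\delta}$ times the optimal number of booths.*

*Proof* Fix a one-tape polynomial space Turing machine for a PSPACE-complete language, together with an input. Write its configurations as words of polynomial length, so that the next letter of each cell is determined by a window of at most three cells. Halting configurations repeat forever. Acceptance is marked by a special letter in the first cell, which is absent initially. Choose a polynomially bounded $L\geq2$ such that the machine halts within $6^{L-1}$ moves.

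We first attach the machine to the counter with $B=6$. Add three registers of switches with amplitude one. Registers $S_1$ and $S_3$ have a switch for each cell and letter, and $S_2$ has one for each cell and window content. Each new switch $i$ has *inputs* in the cyclically preceding register and a threshold $\vartheta_i\le3$:

- In $S_2$, the inputs are the letters of the window, and the threshold is their number.
- In $S_3$, the inputs are the windows that produce the letter, and the threshold is one.
- In $S_1$, the only input is the corresponding switch of $S_3$, and the threshold is one.

Write $j\sim i$ when either switch is an input of the other. Let $D$ be ten times the number of new switches. Assign the level-1 relays $(r_5,r_2)$, $(r_1,r_4)$, and $(r_3,r_6)$ to $S_1$, $S_2$, and $S_3$ as their pairs $(r_{\rm load},r_{\rm clear})$. The new fields are

$$h_i=\Big(2\sum_{j\sim i}x_j-2\vartheta_i+1\Big)+D(r_{\rm load}-1)+2D\,x_i-2D\,r_{\rm clear}.\tag{5}$$

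Multiply the amplitudes of the counter by 100 and its fields by $D^2$. Then add to each level-1 relay the terms needed to make $J$ symmetric. Their coefficients have total absolute value at most $D^2/5$, so the sign of the relay's field is unchanged. These relays appear in no precedence, and hence the counter runs as before.

For a level-1 relay, the right side of (2) increases by at most $80D^2$, which is less than its slack $0.36D^2\gamma_1$. For a new switch, the right side is at most $4(D/5+3D/100)<2D$. Thus, (2) still holds.

The first term of (5) is odd and less than $D$ in absolute value. A register is therefore erased when its clear relay is on, and it is unchanged when both of its relays are off. Suppose that its load relay is on and the following register is empty. Then exactly those switches turn on whose inputs reach their thresholds, and none turns off.

Start with the initial configuration in $S_1$ and the other registers empty. Each sweep of level 1 loads $S_2$, clears $S_1$, loads $S_3$, clears $S_2$, loads $S_1$, and clears $S_3$. This performs one move of the machine. By Lemma 3, the switch $\mathrm{acc}\in S_1$ for the accepting letter turns on at some time if and only if the machine accepts. All maximizers are unique and the data are integers, so the run has precision $1+\sum_iH_i$. The network of Lemma 2 can thus be built in polynomial time.

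Next we convert acceptance into a saving of booths. Let $Q$ be a positive integer to be chosen below. Add nodes $q$ and $q'$ just before $d$ in the topological order. Each $w\in\{q,q'\}$ receives the following arcs:

- guards $(o,w)$ and $(w,d)$ with constants $-Q$ and 0;
- one used arc $(o,w)$ with constant 1;
- a *bundle* of $Q$ used arcs $(w,d)$ with constant $Q$.

Also add three-arc used paths through $(\mathrm{acc}^-,q)$, $(q,q')$, and $(p_{L,1}^-,q')$. Their arcs have constants $Z$, $Z^2$, and $Z^3$, respectively, for a large integer $Z$. Call a used arc *ordinary* if it is neither the pin nor in a bundle. The number $k$ of ordinary arcs does not depend on $Q$. Replace each guard by $k+Q$ parallel copies, and apply Lemma 1 as before, with $y_q^0=y_{q'}^0=\tau$.

The set $Y$ gains the factor $[0,Q]^2$, and the bundle of $w$ is untolled exactly when $y_w=Q$. The argument in Lemma 2 again confines all iterates to $Y$. Choose $Z$ large and then $\tau$ small, both with polynomially many bits, so that the comparisons below hold and the new forces on $\mathrm{acc}^-$ and $p_{L,1}^-$ fit within the slack in (4). The switches then follow the same run.

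Bundle arcs always have slope $1/Q$. Together with the used arc $(o,w)$ of constant 1, they exert force zero on $w$ when $y_w=0$, and force at least $\frac12$ when $y_w=Q$. Hence, once $y_w=Q$, it stays there. By (3), the forces on $q$ and $q'$, when the node in question is at zero, are

$$f_q=-\frac{y_{\mathrm{acc}^-}}{Z^2}-\frac{y_{q'}}{Z^4},\qquad f_{q'}=-\frac{y_q}{Z^4}-\frac{y_{p_{L,1}^-}}{Z^6},$$

up to a factor between $\frac12$ and 2 in each term. Thus, $f_q$ is positive when $\mathrm{acc}$ is on and negative otherwise. Similarly, $f_{q'}$ is positive when $y_q=0$ and $p_{L,1}$ is on, and negative otherwise.

Both forces are negative under the initial slopes, and $p_{L,1}$ is on in $x^1$. Therefore, $y_{q'}=Q$ from iteration 2 onward. Also, $y_q$ moves to $Q$ one iteration after $\mathrm{acc}$ first turns on. DSSP stops only when an iterate repeats, at which point the run has become constant. It follows that DSSP returns $k$ booths if the machine accepts and $k+Q$ booths otherwise.

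Now consider any valid toll with fewer than $k+Q$ booths. Some copy of each guard is untolled, so its vector $y$ satisfies $g_a(y)\le0$ on all guards. The pin gives $y_d\ge0$. Lowering $y_d$ to zero produces a point of $Y$ and raises no toll. Since ordinary arcs have positive tolls throughout $Y$, all $k$ of them were tolled. Hence, the optimal number of booths is $k$, attained when $y_q=y_{q'}=Q$. If the machine accepts, both heuristics are optimal.

If the machine rejects, FILS starts with booths on the ordinary arcs and on the bundle of $q$. By the preceding paragraph, closing an ordinary arc cannot improve on $k+Q$. Closing an arc of the bundle confines the restarted DSSP to the face of $Y$ on which $y_q=Q$. There, the force on $q'$ is negative in every iteration, so its bundle remains tolled. The result again has $k+Q$ booths, and FILS stops without an improvement.

Finally, let $j=\lceil3/\delta\rceil$ and $Q=k^j$. There are at most $2k$ guards before copying, and $k\ge8$. Thus, $k^j\le m\le8kQ\le k^{j+2}$. It follows that $k\le m^\delta$ and $(k+Q)/k\ge k^{j-1}\ge m^{1-\delta}$. □

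Every slope is either an initial slope or the reciprocal of a component of an extreme point. With a polynomial time solver in Step 1, both heuristics therefore run in polynomial space. The optimal number of booths can also be found in polynomial space by enumeration. Hence, deciding whether DSSP or FILS returns an optimal solution on an elementary instance is PSPACE-complete.

## 6 Conclusions

This paper shows that DSSP terminates when untolled arcs keep their slopes. For one OD-pair and integer system optimal travel times, the worst-case exponent of $U$ in its iteration count is exactly two. The procedure can take exponentially many iterations in the number of arcs, and predicting its output is PSPACE-hard even after local search. These are worst-case results on specially built networks, and they are consistent with the short running times reported in [1]. For implementations, Theorem 1 suggests testing the relative change in the slopes, which gives a polynomial iteration bound for any fixed tolerance. Whether similar lower bounds hold on grid networks, or for the fixed charge flow problems for which DSSP was designed, remains open.

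## References

1. Bai, L., Hearn, D.W., Lawphongpanich, S.: A heuristic method for the minimum toll booth problem. J. Glob. Optim. **48**, 533–548 (2010)
2. Basu, S., Lianeas, T., Nikolova, E.: New complexity results and algorithms for the minimum tollbooth problem. In: Web and Internet Economics (WINE) (2015). arXiv:1509.07260
3. Candès, E.J., Wakin, M.B., Boyd, S.P.: Enhancing sparsity by reweighted $\ell_1$ minimization. J. Fourier Anal. Appl. **14**, 877–905 (2008)
4. Fearnley, J., Savani, R.: The complexity of the simplex method. In: Proceedings of the 47th ACM Symposium on Theory of Computing (2015)
5. Goles, E., Olivos, J.: The convergence of symmetric threshold automata. Inf. Control **51**, 98–104 (1981)
6. Hearn, D.W., Ramana, M.: Solving congestion toll pricing models. In: Marcotte, P., Nguyen, S. (eds.) Equilibrium and Advanced Transportation Modeling, pp. 109–124. Kluwer, Norwell (1998)
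7. Kim, D., Pardalos, P.M.: A solution approach to the fixed charge network flow problem using a dynamic slope scaling procedure. Oper. Res. Lett. **24**, 195–203 (1999)
8. Lawphongpanich, S.: Dynamic slope scaling procedure and Lagrangian relaxation with subproblem approximation. J. Glob. Optim. **35**, 121–130 (2006)
9. Lobo, M.S., Fazel, M., Boyd, S.: Portfolio optimization with linear and fixed transaction costs. Ann. Oper. Res. **152**, 341–365 (2007)
10. Nahapetyan, A., Pardalos, P.M.: Adaptive dynamic cost updating procedure for solving fixed charge network flow problems. Comput. Optim. Appl. **39**, 37–50 (2008)
11. Orponen, P.: The computational power of discrete Hopfield nets with hidden units. Neural Comput. **8**, 403–415 (1996)
12. Roughgarden, T., Wang, J.R.: The complexity of the $k$-means method. In: Proceedings of the 24th European Symposium on Algorithms (2016)
13. Vattani, A.: $k$-means requires exponentially many iterations even in the plane. Discrete Comput. Geom. **45**, 596–616 (2011)
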